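# Truncating Trajectories in Monte Carlo Reinforcement Learning: A One-Identity Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In Monte Carlo Reinforcement Learning, a budget of $\Lambda$ transitions can be spent on trajectories of different lengths, up to a horizon $T$. Poiani, Metelli and Restelli (2023) gave a closed-form schedule of lengths whose confidence interval for the discounted return is at most $\sqrt2$ times as wide as that of the best schedule. Their proof solves a convex relaxation through its optimality conditions, identifies the active constraints, and then bounds an integrality gap. In this paper, we replace all of these steps with one algebraic identity. The argument treats every budget $\Lambda\ge T$ at once, uses no result from optimization, and gives the smaller factor $\sqrt{1+T/\Lambda}$ for the same schedule. We also derive the underlying confidence interval and the sample complexity guarantee in a few lines each.

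## 1. Introduction

In Reinforcement Learning (RL, Sutton & Barto, 2018), the expected return of a policy is often estimated by averaging simulated episodes. Since discounting makes late rewards less important, it can pay to interrupt most episodes early. Poiani et al. (2023) turned this observation into an integer program, whose objective is the width of a confidence interval. Their main result (their Theorem 3.3, extended to all budgets in their Appendix B) states that a rounded square-root allocation solves this program up to a factor $\sqrt2$.

Most of their proof is devoted to finding the exact optimum of a continuous relaxation. The obstacle is that each timestep needs at least one sample, and the budget determines which of these constraints are active. Yet the theorem only compares two integer schedules. *Can this comparison be made directly?*

**Contributions and Outline** After fixing the notation (Section 2), we show that it can (Section 3). We write the squared width of every schedule as a common constant plus non-negative remainders, each a product of two linear factors divided by a sample count. Both the lower bound on the optimum and the cost of rounding can be read off these remainders. The identity extends a classical formula of survey sampling (Cochran, 1977, Chapter 5A) to allocations with active lower bounds. The estimator, the schedule and the original guarantees are due to Poiani et al. (2023); our contributions are the proof and the sharper factor. Appendix A discusses earlier work. Appendix B contains the complete proofs, of which that of the main theorem uses no external result.

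## 2. Preliminaries

**Expected Return** Fix a Markov Decision Process, a policy, a discount factor $\gamma\in(0,1)$ and a horizon $T\ge1$. Let $R_t\in[0,1]$ be the reward at step $t$. The quantity to estimate is $J=\sum_t\gamma^t\,\mathbb E[R_t]$. Unless stated otherwise, time indices range over $\{0,\dots,T-1\}$.

**Data Collection Strategy** For an integer budget $\Lambda\ge T$, a Data Collection Strategy (DCS) is an integer vector $\boldsymbol n$ such that

$$n_0\ge n_1\ge\dots\ge n_{T-1}\ge1,\qquad \sum_t n_t=\Lambda .$$

The agent collects $n_0$ independent trajectories, and trajectory $j$ includes step $t$ exactly when $j\le n_t$. With $R_t^{(j)}$ denoting its rewards, the estimator is

$$\hat J_{\boldsymbol n}=\sum_t\frac{\gamma^t}{n_t}\sum_{j=1}^{n_t}R_t^{(j)} .$$

It is unbiased, because each $\mathbb E[R_t]$ is replaced by a sample mean.

**Weights** Let $H_t=\sum_{i=t}^{T-1}\gamma^i$, with $H_T=0$ and $H=H_0$. Define

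$$c_t=H_t^2-H_{t+1}^2=\gamma^t(H_t+H_{t+1})=\frac{\gamma^t(\gamma^t+\gamma^{t+1}-2\gamma^T)}{1-\gamma},\qquad S=\sum_t\sqrt{c_t}. \tag{1}$$

The product form shows that $c_t$ is positive and decreasing in $t$.

## 3. Truncating Trajectories via a Single Identity

### 3.1. On-Policy Data Collection Strategy

We first recall the index used to compare strategies (proof in Appendix B).

**Proposition 3.1** (Poiani et al., 2023). *For every DCS $\boldsymbol n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\hat J_{\boldsymbol n}-J|\le f(\boldsymbol n):=\sqrt{\frac12\log\Big(\frac2\delta\Big)\sum_t\frac{c_t}{n_t}} .$$

Let $\boldsymbol n^*$ minimize $f$ over the finitely many DCSs with budget $\Lambda$. We compare it with the following schedule.

**Definition 3.2.** Let $\lambda\ge1/\sqrt{c_0}$ be such that the numbers

$$g_t=\max\{1,\lambda\sqrt{c_t}\}$$

sum to $\Lambda$. Set $k=\Lambda-\sum_t\lfloor g_t\rfloor$ and $\tilde n_t=\lfloor g_t\rfloor+\mathbf 1\{t<k\}$.

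Exactly one such $\lambda$ exists: on $[1/\sqrt{c_0},\infty)$, the sum grows continuously and strictly from $T$ to infinity. If $\Lambda\ge\Lambda_0:=S/\sqrt{c_{T-1}}$, then $\lambda=\Lambda/S$ and $g_t=\Lambda\sqrt{c_t}/S$, which gives the schedule in Theorem 3.3 of Poiani et al. (2023). For smaller budgets, we obtain the schedule defined in their appendix (see Remark B.1).

**Theorem 3.3.** *For every budget $\Lambda\ge T$, the vector $\tilde{\boldsymbol n}$ is a DCS, and*

$$f(\boldsymbol n^*)\le f(\tilde{\boldsymbol n})\le\sqrt{1+T/\Lambda}\;f(\boldsymbol n^*)\le\sqrt2\,f(\boldsymbol n^*).$$

*The same holds for arbitrary weights $c_0\ge\dots\ge c_{T-1}>0$.*

The proof (Appendix B) rests on the following identity. With $b_t=\lambda^2c_t/g_t$, every DCS satisfies

$$\lambda^2\sum_t\frac{c_t}{n_t}=\sum_t b_t+\sum_t\frac{(n_t-g_t)(n_t-b_t)}{n_t}. \tag{2}$$

The first sum on the right does not depend on $\boldsymbol n$. The $t$-th term of the second sum is non-negative for every DCS, and it is at most $b_t$ for $\tilde{\boldsymbol n}$. This accounts for the factor $\sqrt2$.

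The identity also yields the Probably Approximately Correct (PAC) guarantee.

**Theorem 3.4.** *Let $\delta\in(0,1)$ and $\epsilon>0$. Then $|\hat J_{\tilde{\boldsymbol n}}-J|\le\epsilon$ with probability at least $1-\delta$ whenever*

$$\Lambda\ge T+\frac{2H^3\log(2/\delta)}{\epsilon^2}.$$

*If $8T\epsilon^2\le c_0\log(2/\delta)$, this threshold is at most*

$$\frac{17}{8}\min\left\{\frac{T\log(2/\delta)}{(1-\gamma)^2\epsilon^2},\ \frac{\log(2/\delta)}{(1-\gamma)^3\epsilon^2}\right\}.$$

The second statement is Theorem 3.4 of Poiani et al. (2023), with an explicit constant.

### 3.2. Off-Policy Data Collection Strategy

For off-policy evaluation, Poiani et al. (2023) minimize $\sqrt{C\sum_t c_t/n_t}$. Here $C$ depends on $\delta$ and on a Rényi divergence between the trajectory distributions, but not on $\boldsymbol n$. For finite $C>0$, this objective is a constant multiple of $f$. Theorem 3.3 therefore contains their off-policy approximation guarantee as well.

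### 3.3. Discussion

The original proof of the approximation guarantee has five stages:

1. Relax integrality, remove the ordering constraints by an exchange argument, and check convexity.
2. Solve the Karush–Kuhn–Tucker (KKT) system.
3. Show by compactness that a valid set of active constraints exists.
4. Show by contradiction that this set is unique.
5. Compare the rounded vector with the relaxed optimum.

Equation (2) replaces stages 1, 2 and 5. Stages 3 and 4 reduce to the sentence after Definition 3.2. Although $\lambda^{-2}$ can be interpreted as a Lagrange multiplier, the proof uses no derivative, convexity or duality theorem.

For $\Lambda\ge\Lambda_0$, standard tools already give a short proof of the factor $\sqrt2$: combine $\lfloor g_t\rfloor\ge g_t/2$ with the Cauchy–Schwarz bound $\sum_t c_t/n_t\ge S^2/\Lambda$ (Stuart, 1954). However, this lower bound cannot give the result for all budgets. For $\Lambda=T+1$, every DCS has $\sum_t c_t/n_t\ge c_0/2\ge1/2$, whereas $S^2/\Lambda\to0$ as $T\to\infty$ with $\gamma$ fixed. Small budgets matter, because $\Lambda_0\ge\gamma^{-(T-1)}$ is exponential in the horizon. For instance, the Reacher experiment of Poiani et al. (2023) with $\gamma=0.95$ and $T=200$ uses $\Lambda=8000$, while $\Lambda_0>27000$. Equation (2) handles both regimes in one computation.

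Finally, Poiani et al. (2023, Appendix B.3) use a separate argument to obtain the factor $\sqrt{g_{T-1}/(g_{T-1}-1)}$ when $g_{T-1}>1$. Theorem 3.3 implies this refinement too, since $g_{T-1}\le\Lambda/T$.

## 4. Conclusions and Future Works

We showed that the near-optimality of the square-root truncation schedule follows, for every budget, from expanding one product. The resulting factor improves on $\sqrt2$ whenever $\Lambda>T$. Appendix B.2 uses the same identity to show that the best constant over all budgets and all non-increasing weights is $2/\sqrt3$. We have not determined the best constant for the particular weights (1).

## A. Related Works

Minimizing $\sum_t c_t/n_t$ under a budget is the allocation problem of stratified sampling. The square-root rule goes back to Tschuprow and to Neyman (1934), and Stuart (1954) derived it from the Cauchy–Schwarz inequality. The closest antecedent of our argument is the formula in Cochran (1977, Chapter 5A) for the relative loss caused by deviating from that rule. In our notation, this loss is $\Lambda^{-1}\sum_t(n_t-g_t)^2/n_t$, which is the case $b_t=g_t$ of Equation (2). We add the second root $b_t$, which keeps the formula exact and its terms non-negative when lower bounds are active.

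The continuous optimum under lower bounds is also known: Wójciak (2022) establishes it through the KKT conditions. More recently, Kolomeytsev (2026, Theorem 3.20) studied the objective $\sum_t c_tn_t^{-\nu}$ in deep $V$-learning. That work uses Lagrange equations and water-filling, and obtains an integer allocation within a factor $2^\nu$ of the constrained optimum. For $\nu=1$, this corresponds to the factor $\sqrt2$ on $f$. Pukelsheim (1997) compares rounding rules, and Wright (2014) computes exact integer optima. These works select their own integer allocations, whereas Theorem 3.3 concerns the prescribed schedule $\tilde{\boldsymbol n}$.

In simulation, Rhee & Glynn (2015) and Cui et al. (2018) optimize the distribution of a random truncation level. Poiani et al. (2024) develop adaptive schedules and compute the variance of $\hat J_{\boldsymbol n}$. Our proof of Proposition 3.1 follows the plan of Poiani et al. (2023) and only shortens the counting.

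## B. Proofs and Derivations

### B.1. On-Policy Results

We start with the confidence interval. It uses Hoeffding's inequality (Hoeffding, 1963): if $X$ is a sum of independent variables $X_j\in[0,w_j]$, then $\mathbb P(|X-\mathbb EX|>\epsilon)\le2\exp(-2\epsilon^2/\sum_jw_j^2)$ for every $\epsilon>0$.

**Proof of Proposition 3.1.** The contribution of trajectory $j$ to $\hat J_{\boldsymbol n}$ lies in $[0,w_j]$, where $w_j=\sum_t\gamma^t\mathbf 1\{j\le n_t\}/n_t$. Exactly $\min\{n_s,n_t\}$ trajectories contain both steps $s$ and $t$. Since $\boldsymbol n$ is non-increasing,

$$\sum_jw_j^2=\sum_{s,t}\gamma^{s+t}\frac{\min\{n_s,n_t\}}{n_sn_t}=\sum_{s,t}\frac{\gamma^{s+t}}{n_{\min\{s,t\}}}=\sum_t\frac{H_t^2-H_{t+1}^2}{n_t}=\sum_t\frac{c_t}{n_t}.$$

Apply Hoeffding's inequality with $\epsilon=f(\boldsymbol n)$. ∎

We now prove the main theorem. Only Definition 3.2 and the ordering of the weights are needed.

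**Proof of Theorem 3.3.** Let $h\ge1$ be the number of steps with $\lambda\sqrt{c_t}\ge1$. These are the first $h$ steps, and $g_t=1$ afterwards. The integer $k$ is the sum of the fractional parts of the $g_t$, so $0\le k<h$. Hence $\tilde{\boldsymbol n}$ sums to $\Lambda$, and $\tilde n_t=1$ for $t\ge h$. Both $\lfloor g_t\rfloor\ge1$ and $\mathbf 1\{t<k\}$ are non-increasing, so $\tilde{\boldsymbol n}$ is a DCS and $f(\boldsymbol n^*)\le f(\tilde{\boldsymbol n})$.

Put $b_t=\lambda^2c_t/g_t$ and $B=\sum_tb_t$. For any DCS $\boldsymbol n$, expand

$$r_t(\boldsymbol n):=\frac{(n_t-g_t)(n_t-b_t)}{n_t}=(n_t-g_t)-b_t+\frac{\lambda^2c_t}{n_t}.$$

The terms $n_t-g_t$ sum to zero, which gives Equation (2):

$$\lambda^2\sum_t\frac{c_t}{n_t}=B+\sum_tr_t(\boldsymbol n).$$

- If $t<h$, then $b_t=g_t$, so $r_t(\boldsymbol n)=(n_t-g_t)^2/n_t\ge0$. Moreover, $r_t(\tilde{\boldsymbol n})\le1$, because $|\tilde n_t-g_t|\le1\le\tilde n_t$.
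- If $t\ge h$, then $b_t<g_t=1\le n_t$, so $r_t(\boldsymbol n)\ge0$. Moreover, $r_t(\tilde{\boldsymbol n})=0$, because $\tilde n_t=1$.

Thus the right-hand side is at least $B$ at $\boldsymbol n^*$ and at most $B+h$ at $\tilde{\boldsymbol n}$. The $h$ largest of the $g_t$ have average at least $\Lambda/T$, so $B\ge\sum_{t<h}g_t\ge h\Lambda/T$. Therefore

$$\frac{f(\tilde{\boldsymbol n})^2}{f(\boldsymbol n^*)^2}\le\frac{B+h}{B}\le1+\frac T\Lambda\le2. \qquad ∎$$

**Remark B.1** (Agreement of the schedules). For $\Lambda>T$, Poiani et al. (2023) describe their schedule through a cutoff $h^*\in\{1,\dots,T\}$. Writing $\mu=(\Lambda-T+h^*)/\sum_{i<h^*}\sqrt{c_i}$, their conditions say that $\mu\sqrt{c_t}>1$ exactly for $t<h^*$. They then round, as in Definition 3.2, the vector equal to $\mu\sqrt{c_t}$ for $t<h^*$ and to $1$ elsewhere.

This vector has entries $\max\{1,\mu\sqrt{c_t}\}$ and sum $\Lambda$. Hence $\mu=\lambda$, the schedules coincide, and $h^*$ must be the number of steps with $\lambda\sqrt{c_t}>1$. Conversely, this number is positive when $\Lambda>T$, and it meets their conditions because $\sum_tg_t=\Lambda$ then reads $\mu=\lambda$. For $\Lambda=T$, the only DCS is $(1,\dots,1)$.

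**Proof of Theorem 3.4.** From $\lambda\sqrt{c_t}\le g_t\le1+\lambda\sqrt{c_t}$, we get $B\le\lambda S$ and $\Lambda-T\le\lambda S$. From (1) and $H_t\le\gamma^tH$, we get $c_t\le2\gamma^{2t}H$, and thus $S^2\le2H^3$. The proof of Theorem 3.3 now gives, for $\Lambda>T$,

$$\sum_t\frac{c_t}{\tilde n_t}\le\frac{2B}{\lambda^2}\le\frac{2S}{\lambda}\le\frac{2S^2}{\Lambda-T}\le\frac{4H^3}{\Lambda-T}.$$

So $f(\tilde{\boldsymbol n})\le\epsilon$ for the stated budgets, and Proposition 3.1 proves the first claim.

For the second claim, $c_0\le H^2\le H^3$ and the assumption give $T\le H^3\log(2/\delta)/(8\epsilon^2)$. The threshold is then at most $\frac{17}{8}H^3\log(2/\delta)/\epsilon^2$, and $H\le\min\{T,(1-\gamma)^{-1}\}$ completes the proof. ∎

### B.2. Further Analysis

The following result is not needed above. It sharpens the constant by using the fact that the leftover budget goes to the largest entries.

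**Proposition B.2.** *For all weights $c_0\ge\dots\ge c_{T-1}>0$ and all budgets $\Lambda\ge T$, we have $f(\tilde{\boldsymbol n})\le\frac{2}{\sqrt3}f(\boldsymbol n^*)$. No smaller constant is valid for this class.*

**Proof.** We keep the notation of the proof of Theorem 3.3. Let

$$z_t=\frac{g_t-\tilde n_t}{\tilde n_t},\qquad \alpha=\frac1{g_k+1},\qquad \beta=\min\{1,g_k-1\}.$$

Since $g_k+1=2+(g_k-1)\ge3\beta$, we have $\alpha\beta\le1/3$. For $t<k$, we have $0\ge z_t\ge-1/(g_t+1)\ge-\alpha$. For $t\ge k$, we have $0\le z_t\le g_t-\lfloor g_t\rfloor\le\beta$.

As in Bhatia & Davis (2000), we expand $(z_t+\alpha)(\beta-z_t)\ge0$ to get $z_t^2\le(\beta-\alpha)z_t+\alpha\beta$. Multiply by $\tilde n_t$ and sum over $t<h$. The linear term vanishes, because $\sum_{t<h}\tilde n_t=\sum_{t<h}g_t$. Hence

$$\sum_tr_t(\tilde{\boldsymbol n})=\sum_{t<h}\tilde n_tz_t^2\le\alpha\beta\sum_{t<h}g_t\le\frac B3,$$

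and Equation (2) gives $f(\tilde{\boldsymbol n})^2\le\frac43f(\boldsymbol n^*)^2$.

For sharpness, take $T=2$, $\Lambda=4$ and $(c_0,c_1)=((2+\eta)^2,(2-\eta)^2)$ with $0<\eta<1$. Then $\lambda=1$ and $\tilde{\boldsymbol n}=(3,1)$. As $\eta\to0$, the sum $\sum_tc_t/n_t$ tends to $16/3$ at $(3,1)$ and to $4$ at the DCS $(2,2)$, so their ratio tends to $4/3$. ∎
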